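# Minimax Rates and Boundary Effects in Derivative Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how accurately the Karhunen–Loève expansion of a derivative process can be recovered from $n$ curves, each measured with noise at $m\ge2$ random times. For derivatives of any order $\nu$ and covariance functions of Hölder smoothness $r>2\nu$, we obtain minimax rates for the eigenfunctions in the supremum norm, the eigenvalues, the scores and the truncated trajectories, with no restriction on $m$. In sparse designs the eigenfunctions can be estimated polynomially faster than the covariance kernel of the derivatives. Because of boundary terms, however, one-dimensional rates for eigenfunctions and root-$n$ rates for eigenvalues are unattainable. For first derivatives we also find the minimax $L^2$ rate, whose exponent in the sparse case is $(r-1)(2r+1)/(4r^2+6r+1)$. The estimators need only four moments and no smoothness of the design density.

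Keywords: Best linear unbiased prediction, Boundary effects, Derivatives, Functional principal component analysis, Minimax rates.

## 1. Introduction

When each subject in a longitudinal study is measured only a few times, derivatives of the trajectories have to be recovered by pooling subjects. Liu and Müller (2009) did so by differentiating the Karhunen–Loève expansion of the trajectories. Dai, Müller and Tao (2018), hereafter DMT, introduced derivative principal component analysis, which expands the derivative process in its own eigenbasis. Their main theorem gives the derivative eigenfunctions the same uniform rate as the estimated covariance kernel of the derivatives. The rates stated there for derivative smoothers were later corrected (Dai, Müller and Tao (2022)). Their error bound for the derivative principal component scores (DPCs) carries a factor $m^2$, and so is useful only when $m$ grows slowly.

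The closest later work is Holzmann and Wilk (2026). They transfer uniform rates from a kernel to its eigenfunctions, prove that this is optimal for ordinary principal components on a synchronous grid, and extend the upper bounds to derivative processes. Gajardo, Dai and Müller (2021) reduce the factor $m^2$ to $m$ for ordinary scores. Other estimators for derivative components appear in Grith et al. (2018) and Zhu et al. (2026), and Berger and Holzmann (2025) treat derivatives of the mean. To our knowledge, the minimax rates for derivative eigenfunctions, eigenvalues and scores under random designs have not been determined.

For ordinary principal components, integration against an eigenfunction removes one dimension of smoothing. Eigenfunctions then have one-dimensional rates and eigenvalues have root-$n$ rates, even in sparse designs (Hall, Müller and Wang (2006); Li and Hsing (2010)). Zhou, Wei and Yao (2025) and Yan and Yao (2026) develop the theory for growing indices.

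We show that derivatives behave differently. Consider first derivatives, bounded $m$, and a covariance with four bounded derivatives, as in DMT. No argument that transfers the uniform rate of the kernel can give more than $(\log n/n)^{1/5}$. The minimax uniform rate for the eigenfunctions is $(\log n/n)^{3/10}$, and the minimax $L^2$ rate is $n^{-27/89}$. Both are slower than the one-dimensional rate $n^{-1/3}$. The minimax rate for the eigenvalues is $n^{-2/5}$. In dense designs the scores can be predicted at the optimal rate $n^{-1/2}+m^{-2/5}$, however fast $m$ grows.

Our constructions use several established tools: medians of means (see Lugosi and Mendelson (2019)), multiscale thresholding (Donoho et al. (1996)), and spectral thresholding of noisy matrices (Chatterjee (2015); Koltchinskii, Lounici and Tsybakov (2015)). What is new is the role of the boundary, the resulting rates, and the matching lower bounds.

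Section 2 sets up the model and the boundary representation. Section 3 describes the estimators and Section 4 states the results. Details of the estimators, the assumptions and all proofs are in the Appendix.

## 2. Representing Derivatives of Random Trajectories

### 2.1 Preliminaries

Let $X$ be a process on $[0,1]$ with mean $\mu$ and covariance $G$, and put $Z=X-\mu$. Fix an integer $\nu\ge1$ and write $G^{(a,b)}=\partial_s^a\partial_t^bG$. The covariance operator $A$ of $Z^{(\nu)}$ has kernel $G^{(\nu,\nu)}$, eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\phi_k$. We suppress their dependence on $\nu$. For independent copies $X_i$, the DPCs and the truncated representations are
$$\xi_{ik}=\langle Z_i^{(\nu)},\phi_k\rangle,\qquad X_{i,K}^{(\nu)}=\mu^{(\nu)}+\sum_{k=1}^K\xi_{ik}\phi_k .$$
Throughout, $K$ is fixed and $k\le K$.

We assume that $G$ lies in a ball of the Hölder space $\mathcal H^r$, with $r>2\nu$. For integer $r$ this means that the derivatives of order $r-1$ are Lipschitz. The setting of DMT is $\nu=1$, $r=4$.

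### 2.2 A Boundary Representation

For $g\in C^1[0,1]$ define the signed measure
$$\pi_g=g(1)\delta_1-g(0)\delta_0-g'(t)\,dt ,$$
whose total variation is at most $3\|g\|_{C^1}$. For a sufficiently smooth kernel $F$, integration by parts gives
$$\int F^{(\nu,\nu)}(s,t)g(t)\,dt=\int F^{(\nu,\nu-1)}(s,t)\,\pi_g(dt),\tag{1}$$
$$\iint F^{(\nu,\nu)}(s,t)g_1(s)g_2(t)\,ds\,dt=\iint F^{(\nu-1,\nu-1)}\,d\pi_{g_1}d\pi_{g_2}.\tag{2}$$
We apply these identities to the estimation error of $G$, with $g=\phi_k$. They save one derivative for eigenfunctions and two for eigenvalues. The atoms of $\pi_g$ limit the gain, because errors on the edges and at the corners of the square are not averaged out.

### 2.3 Sampling Model and BLUP

The observations are
$$Y_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad i\le n,\quad j\le m,$$
where the times $T_{ij}$ have an unknown density $f$ and the errors have variance $\sigma^2$. The number $m\ge2$ may depend on $n$ in any way. If the numbers of measurements are unequal, our upper bounds apply with $m$ their minimum.

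Let $\zeta_k(t)=\langle G^{(\nu,0)}(\cdot,t),\phi_k\rangle$. Let $\mathbf Y_i$, $\boldsymbol\mu_i$ and $\boldsymbol\zeta_{ik}$ be the vectors with entries $Y_{ij}$, $\mu(T_{ij})$ and $\zeta_k(T_{ij})$, and let $\boldsymbol\Sigma_i=\{G(T_{ij},T_{il})\}_{j,l}+\sigma^2\mathbf I$. Following Yao, Müller and Wang (2005), DMT use the best linear unbiased predictor (BLUP)
$$\tilde\xi_{ik}=\boldsymbol\zeta_{ik}^T\boldsymbol\Sigma_i^{-1}(\mathbf Y_i-\boldsymbol\mu_i).\tag{3}$$

## 3. Estimation of Derivative Principal Components

Appendix A.1 expands $G$ in a multiscale system and constructs three estimators, one for each loss.

- The estimator $\hat G$ uses thresholded medians of group averages. It is intended for the supremum norm.
- The estimator $\bar G$ uses plain averages. It is intended for eigenvalues.
- For $\nu=1$, the estimator $\check G$ also projects columns of coefficients onto estimated principal subspaces. It is intended for the $L^2$ norm.

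Let $\hat A,\bar A,\check A$ be the operators whose kernels are the $(\nu,\nu)$th derivatives of these estimators. The first two are symmetric, with $k$th largest eigenpairs $(\hat\lambda_k,\hat\phi_k)$ and $(\bar\lambda_k,\bar\phi_k)$. The third is not symmetric, and we let $\check\phi_k$ minimize $\|(\check A-\bar\lambda_k)g\|_2$ over $\|g\|_2=1$. Signs are chosen so that inner products with $\phi_k$ are nonnegative.

Appendix A.1 also defines estimators $\hat\mu$ and $\hat\sigma^2$ and a smoothed, centered version $\hat Z_i$ of the $i$th curve. We set
$$\hat\xi_{ik}=\langle\hat Z_i^{(\nu)},\hat\phi_k\rangle,\qquad \hat X^{(\nu)}_{i,K}=\hat\mu^{(\nu)}+\sum_{k=1}^K\hat\xi_{ik}\hat\phi_k .$$
In sparse designs the natural target is the BLUP. We write $\bar\xi_{ik}$ for (3) with $\bar G,\bar\phi_k,\hat\mu,\hat\sigma^2$ substituted, all computed without subject $i$.

## 4. Asymptotic Results

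Assumptions (A1)–(A5) are listed in Appendix A.2. All $O_p$ statements are for $n\to\infty$ and are uniform in $m$ and in the models that satisfy the stated assumptions. For $0\le b\le a\le\nu$ put
$$R_{ab}(\ell)=n^{-1/2}+\Big(\frac{\ell}{nm}\Big)^{\frac{r-a}{2r+1}}+\Big(\frac{\ell}{nm^2}\Big)^{\frac{r-a-b}{2r+2}},$$
and define
$$\rho_\infty=R_{\nu,\nu-1}(\log n),\qquad \rho_\lambda=R_{\nu-1,\nu-1}(1),\qquad \rho_\xi=n^{-1/2}+m^{-\frac{r-2\nu+2}{2r+2}},$$
$$\rho_2=n^{-1/2}+(nm)^{-\frac{r-1}{2r+1}}+(nm^2)^{-\frac{(r-1)(2r+1)}{4r^2+6r+1}} .$$

**Theorem 1.** *Under (A1)–(A4),*
$$\|\hat\phi_k-\phi_k\|_\infty=O_p(\rho_\infty),\qquad |\bar\lambda_k-\lambda_k|=O_p(\rho_\lambda).$$
*If $\nu=1$, then also*
$$\|\check\phi_k-\phi_k\|_2=O_p(\rho_2).$$

The estimator $\hat\phi_k$ does not use $r$, so it adapts to the smoothness over the range given in Appendix A.1.

For example, when $\nu=1$ and $r=4$, the uniform rate has three regimes:

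- it is $\{\log n/(nm^2)\}^{3/10}$ up to $m\asymp(n/\log n)^{1/8}$;
- it is $\{\log n/(nm)\}^{1/3}$ from there up to $m\asymp n^{1/2}\log n$;
- it is $n^{-1/2}$ beyond that.

In the same setting $\rho_\lambda\asymp n^{-1/2}+(nm^2)^{-2/5}$, so the eigenvalues reach the root-$n$ rate at $m\asymp n^{1/8}$.

**Theorem 2.** *Under (A1)–(A4),*
$$|\hat\xi_{ik}-\xi_{ik}|=O_p(\rho_\xi).$$
*If (A5) also holds and $m\rho_\lambda\to0$, then*
$$|\bar\xi_{ik}-\tilde\xi_{ik}|=O_p(m\rho_\lambda).$$

The first statement gives consistency whenever $m\to\infty$, without Gaussianity. For $\nu=1$ and $r=4$, the second gives $m\{n^{-1/2}+(nm^2)^{-2/5}\}$. The corresponding bound of DMT, even with the rates as first stated, is at least of order $m^2\{n^{-1/2}+(nm^2)^{-1/3}\}$. DMT also give $|\tilde\xi_{ik}-\xi_{ik}|=O_p(m^{-1/2})$ for a fixed Gaussian process that satisfies a finite expansion condition. Where that bound applies, it can be combined with the second statement.

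**Theorem 3.** *Under (A1)–(A5),*
$$\|\hat X^{(\nu)}_{i,K}-X^{(\nu)}_{i,K}\|_\infty=O_p(\rho_\xi).$$

Our last result shows that $\rho_\infty,\rho_\lambda,\rho_2$ and $\rho_\xi$ are minimax rates. As in Holzmann and Wilk (2026), the loss for an eigenfunction is minimized over its sign. We do the same for scores.

**Theorem 4.** *Let the constant $L$ in (A1)–(A5) be sufficiently large. There is $c>0$ such that, for all large $n$, all $m\ge2$ and each row below, every estimator has loss at least $c$ times the rate, with probability at least $c$, under some Gaussian model satisfying (A1)–(A5).*

| Target | Loss | Rate |
|---|---|---|
| $\phi_k$ | supremum norm | $\rho_\infty$ |
| $\lambda_k$ | absolute error | $\rho_\lambda$ |
| $\phi_k$, for $\nu=1$ | $L^2$ norm | $\rho_2$ |
| $\xi_{ik}$ | absolute error | $\rho_\xi$ |
| $X_{i,K}^{(\nu)}$ | supremum norm | $\rho_\xi$ |
| $G^{(\nu,\nu)}$ | supremum norm | $\{\log n/(nm^2)\}^{(r-2\nu)/(2r+2)}$ |

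The last row shows that, in sparse designs, bounding the eigenfunction error by the uniform error of the kernel loses a power of $n$. The first row shows that the sparse rate $(\log n/n)^{1/3}$ originally stated by DMT cannot hold uniformly over their smoothness class. We make no optimality claim for the second statement of Theorem 2.

## Appendix

We write $\lesssim$ for inequality up to a constant that depends only on the constants in the assumptions and on the degree $d$ below. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_{P,q}$ is the $L^q$ norm of a random variable.

### A.1 Estimating the Mean, the Covariance and the Curves

The constants $L$, $\gamma$ and $r_\mu$ are those of Appendix A.2. Fix an integer $d$ with $d+1\ge\max(r,r_\mu)$.

*A multiscale system.* For $p\ge0$, divide $[0,1]$ into $2^p$ equal cells $I$. Let $\{\chi_I\}$ be a smooth partition of unity such that $\chi_I$ vanishes at distance more than $2^{-p}$ from $I$ and $\|\chi_I^{(a)}\|_\infty\lesssim2^{ap}$ for $a\le\nu$. Let $\mathbf x_I(t)$ be the vector of powers $0,\dots,d$ of $2^p(t-\inf I)$, and put
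$$\mathbf M_I=2^p\!\int_I\mathbf x_I\mathbf x_I^Tf,\qquad P_Ig=\mathbf x_I^T\mathbf M_I^{-1}2^p\!\int_I\mathbf x_Igf,\qquad Q_pg=\sum_I\chi_IP_Ig .$$
The eigenvalues of $\mathbf M_I$ are bounded, and are at least $2c_0$ for a known $c_0=c_0(d,L)>0$. The operator $Q_p$ is local and reproduces polynomials of degree $d$.

With $I'$ running over the cells of level $p-1$,
$$Q_pg-Q_{p-1}g=\sum_{I,I'}\chi_I\chi_{I'}(P_Ig-P_{I'}g).$$
Expanding $P_Ig-P_{I'}g$ in the entries of $\mathbf x_I$, for the pairs with $\chi_I\chi_{I'}\not\equiv0$, gives
$$Q_Jg=\sum_{p\le J}\sum_{\alpha\in\Lambda_p}c_\alpha(g)\psi_\alpha,\qquad c_\alpha(g)=\int w_\alpha gf .$$
Here $|\Lambda_p|\asymp2^p$, the functions $\psi_\alpha$ are known, $\|\psi_\alpha^{(a)}\|_\infty\lesssim2^{ap}$ and $\|w_\alpha\|_\infty\lesssim2^p$. Both $\psi_\alpha$ and $w_\alpha$ vanish outside an interval of length $\lesssim2^{-p}$, and these intervals have bounded overlap within a level. For $p\ge1$, $c_\alpha$ annihilates polynomials of degree $d$.

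The coefficients of $G$ are $c_{\alpha\beta}=E\{c_\alpha(Z)c_\beta(Z)\}$. Throughout, $\alpha\in\Lambda_p$, $\beta\in\Lambda_q$, and
$$v_p=2^{-\gamma p}+(2^p/m)^{1/2}.$$

*Raw coefficients.* Given $n'\ge3$ subjects, reserve $\lfloor n'/3\rfloor$ of them as a pilot sample. Estimate each $\mathbf M_I$ by its empirical version over the pilot times, and replace the estimate by the identity if its smallest eigenvalue is below $c_0$. Substitution in $w_\alpha$ gives $\hat w_\alpha$.

Form $\lfloor n'/3\rfloor$ disjoint pairs $(i,i')$ from the other subjects. With $m_0=\lfloor m/2\rfloor$, let
$$U_\alpha=\frac1{m_0}\sum_{j\le m_0}\{\hat w_\alpha(T_{ij})Y_{ij}-\hat w_\alpha(T_{i'j})Y_{i'j}\},$$
and define $V_\alpha$ in the same way from the next $m_0$ measurements. The raw estimate $\bar c_{\alpha\beta}$ is the average of $(U_\alpha V_\beta+U_\beta V_\alpha)/4$ over the pairs. The raw estimate of $c_\alpha(\mu)$ is the average of $\hat w_\alpha(T_{ij})Y_{ij}$ over the non-pilot subjects.

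Each estimator of $G$ is a linear combination of the functions $\psi_\alpha(s)\psi_\beta(t)$.

*The estimator $\bar G$.* Use the raw coefficients from all $n$ subjects if $v_pv_qn^{-1/2}\le2^{-r(p\vee q)}$, and zero otherwise.

*The estimators $\hat G$ and $\hat\mu$.* Let $J_n=\lceil\log_2n/\{4(\gamma-\nu)\}\rceil$, and put
$$B_{pq}=1+p+q,\qquad S_{pq}=v_pv_q(B_{pq}/n)^{1/2}.$$
For $p,q\le J_n$, form $B_{pq}$ disjoint groups of $\lfloor n/B_{pq}\rfloor$ subjects and take the median of their raw estimates. Keep the median only if its absolute value exceeds $2M_0S_{pq}$, where $M_0$ is a large constant depending on $d,L,\nu,\gamma$. The same estimator serves for all $r\in[2\gamma,d+1]$. Construct $\hat\mu$ likewise, with $1+p$ groups and $S_p=v_p\{(1+p)/n\}^{1/2}$.

*The estimator $\check G$, for $\nu=1$.* Let $J$ be the largest integer with $2^{-(r-1)J}\ge\rho_2$, let $N=nm^2$, and put
$$x_{pq}=(2^{p+q}/N)^{1/2},\qquad \kappa_p=(2^{3p}/N)^{1/2},\qquad y_{pq}=(\kappa_p2^{-p-rq})^{1/2}.$$
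Only the blocks $p,q\le J$ are used. Call such a block *critical* if $2^{(2r+3)p}\ge N$ and $x_{pq}>y_{pq}$.

Compute the raw columns $\bar{\mathbf c}=(\bar c_{\alpha\beta})_{\alpha\in\Lambda_p}$ from one half of the subjects, and the raw matrix $\bar{\mathbf C}=(\bar c_{\alpha\alpha'})_{\alpha,\alpha'\in\Lambda_p}$ from the other half. In a critical block use $\check{\mathbf c}=\Pi\bar{\mathbf c}$, where $\Pi$ projects onto the eigenvectors of $\bar{\mathbf C}$ whose eigenvalues exceed $\theta=\kappa_px_{pq}/y_{pq}$ in absolute value. In the other blocks use $\check{\mathbf c}=\bar{\mathbf c}$.

*Curves and error variance.* Let $\tilde c_{i\alpha}=m^{-1}\sum_j\hat w_\alpha(T_{ij})Y_{ij}$, with all other subjects as the pilot sample, and put
$$\hat Z_i=\sum_{p:\,2^{(r+1)p}\le m}\ \sum_{\alpha\in\Lambda_p}\Big(\tilde c_{i\alpha}-\frac1n\sum_{i'}\tilde c_{i'\alpha}\Big)\psi_\alpha .$$
Finally, $\hat\sigma^2$ is the average of $Y_{i1}^2-\hat\mu(T_{i1})^2-\bar G(T_{i1},T_{i1})$ over half of the subjects, with $\hat\mu$ and $\bar G$ computed from the other half.

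### A.2 Assumptions, Proofs and Auxiliary Results

Fix $L\ge1$ and $\nu<\gamma\le\min(r/2,\nu+1)$.

**(A1)** The $X_i$, $T_{ij}$ and $\epsilon_{ij}$ are mutually independent, and each family is identically distributed. Moreover $1/L\le f\le L$, $E\epsilon_{ij}=0$ and $\sigma^2\le L$.

**(A2)** $\|\mu\|_\infty\le L$ and $\|G\|_{\mathcal H^r}\le L$.

**(A3)** $Z$ has paths in $C^\nu$, $\sup_tEZ(t)^4\le L$, and $E|Z^{(\nu)}(s)-Z^{(\nu)}(t)|^4\le L|s-t|^{4(\gamma-\nu)}$.

**(A4)** $\lambda_k-\lambda_{k+1}\ge1/L$ for $k\le K$.

**(A5)** $\|\mu\|_{\mathcal H^{r_\mu}}\le L$ for a fixed $r_\mu\ge2\nu+1$ with $r_\mu>r/2$. Moreover $\sigma^2\ge1/L$ and $E\epsilon_{ij}^4\le L$.

The increment condition in (A3) does not appear in DMT. For Gaussian processes it follows from (A2), with a larger constant. For bounded $m$ it is not needed, as noted after Lemma 1. Their smoothness assumption on $\mu$ corresponds to $r_\mu=3$.

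Subtracting local Taylor polynomials gives, for $a,b\le\nu$,
$$|c_{\alpha\beta}|\lesssim2^{-r(p\vee q)},\qquad \|c_\alpha(Z)\|_{P,4}\lesssim2^{-\gamma p},\tag{4}$$
$$\|\{G-(Q_J\otimes Q_J)G\}^{(a,b)}\|_\infty\lesssim2^{-(r-a-b)J}.\tag{5}$$
In particular, the expansion of $G$ converges together with these derivatives. Similarly $(Q_JZ)^{(a)}\to Z^{(a)}$ uniformly.

**Lemma 1.** *Under (A1)–(A3), the raw estimates from $n'$ subjects have the following properties.*

*(a) $\|\bar c_{\alpha\beta}-c_{\alpha\beta}\|_{P,2}\lesssim v_pv_q/\sqrt{n'}$. The raw estimate of $c_\alpha(\mu)$ has root mean squared error $\lesssim v_p/\sqrt{n'}$.*

*(b) If $m\le4^p$, $2^p\lesssim n'$ and $p\le5q/4$, then for every unit vector $\mathbf a\in\mathbb R^{\Lambda_p}$,*
$$\Big\|\sum_\alpha a_\alpha(\bar c_{\alpha\beta}-c_{\alpha\beta})\Big\|_{P,2}\lesssim\frac{2^{(p+q)/2}}{m\sqrt{n'}} .$$

*Proof.* Put $e_\alpha=2^{-p}\|\hat w_\alpha-w_\alpha\|_\infty$ and $\hat c_\alpha(g)=\int\hat w_\alpha gf$. The eigenvalue safeguard makes $e_\alpha$ bounded, and also bounded by a multiple of the errors of the empirical matrices involved. The entries of these matrices are averages of order $n'm$ independent terms, with second moments $\lesssim2^p$ and fourth moments $\lesssim2^{3p}$. Hence
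$$\|e_\alpha\|_{P,4}\lesssim\{2^p/(n'm)\}^{1/2}.$$

Given the pilot sample, $\bar c_{\alpha\beta}$ has mean $(\hat c_\alpha\otimes\hat c_\beta)G$, since $\mu$ cancels within each pair. Its conditional bias is therefore at most a multiple of
$$e_\alpha2^{-rq}+2^{-rp}e_\beta+e_\alpha e_\beta,\tag{6}$$
whose $L^2$ norm is $\lesssim v_pv_q/\sqrt{n'}$.

Given also the two curves of a pair, $U_\alpha$ and $V_\beta$ are independent, and
$$E(U_\alpha^2\mid\cdot)\le\hat c_\alpha(Z_i-Z_{i'})^2+m_0^{-1}\!\int\hat w_\alpha^2(X_i^2+X_{i'}^2+2\sigma^2)f .\tag{7}$$
By (4) and Minkowski's inequality, the right side has $L^2$ norm $\lesssim v_p^2$. The Cauchy–Schwarz inequality gives $E(U_\alpha^2V_\beta^2)\lesssim v_p^2v_q^2$. The pairs are conditionally independent, so the first claim of (a) follows. For the mean, the conditional bias is $\lesssim e_\alpha$, and the variance is bounded as in (7).

For (b), note that $\sum|a_\alpha|\lesssim2^{p/2}$. Multiply (6) by $2^{p/2}$, take $L^2$ norms and divide by the claimed bound. The three resulting ratios are of order at most
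$$2^{p/2}m^{1/2}2^{-(r+1/2)q},\qquad m^{1/2}2^{-rp},\qquad (2^p/n')^{1/2},$$
and all are bounded.

Next apply (7) to $\sum a_\alpha\hat w_\alpha$, using bounded overlap in the integral. The $L^2$ norm of the right side is
$$\lesssim2^p\{2^{-2\gamma p}+2^p/(n'm)\}+2^p/m\lesssim2^p/m .$$
Finally, $m\le2^{5q/2}$ gives $v_q^2\lesssim2^q/m$, and (b) follows. ∎

For bounded $m$, the trivial bound $\|c_\alpha(Z)\|_{P,4}\lesssim1$ suffices in this proof. The increment condition is used nowhere else.

**Lemma 2.** *Let $0\le b\le a\le\nu$, $\ell\in\{1,\log n\}$ and $B'_{pq}\lesssim\min(1+p+q,\ell)$. Then*
$$\sum_{p,q\ge0}2^{ap+bq}\min\{2^{-r(p\vee q)},\ v_pv_q(B'_{pq}/n)^{1/2}\}\lesssim R_{ab}(\ell).$$

*Proof.* Since $a\ge b$, it suffices to sum over $p\ge q$. There
$$v_pv_q\le2^{-\gamma(p+q)}+2(2^p/m)^{1/2}v_q .$$
The first term contributes $O(n^{-1/2})$, because $\gamma>\nu$.

Put $\delta=\{\ell/(nm)\}^{1/2}$, $\vartheta=(r-a)/(r+1/2)$ and $r'=r-a-b$. Summing the contribution of the second term over $p\ge q$ leaves a multiple of
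$$\sum_q\min\{2^{bq}(\delta v_q)^\vartheta,\ 2^{-r'q}\}.$$
We treat the two summands of $v_q$ separately.

The summand $(2^q/m)^{1/2}$ gives two geometric series that meet where $2^{-(r+1)q}=\delta m^{-1/2}$. This yields the third term of $R=R_{ab}(\ell)$.

If $b<\gamma\vartheta$, the summand $2^{-\gamma q}$ gives $O(\delta^\vartheta)$, which is the second term of $R$. Otherwise it gives $O\{h^{r'}\log(e/h)\}$, where $h^{r+1/2-\gamma}=\delta$. For every $\varepsilon\in(0,1)$,
$$\delta^4=\frac\ell n\cdot\frac{\ell}{nm^2}\lesssim R^{\,2-\varepsilon+(2r+2)/r'} .$$
Since $2r'+2r+2\ge4r+2-4\nu>4r+2-4\gamma$, we get $h^{r'}\lesssim R^{1+\varepsilon'}$ for some $\varepsilon'>0$. This absorbs the logarithm. ∎

**Proposition 1.** *Under (A1)–(A3), for $0\le b\le a\le\nu$,*
$$\|(\hat G-G)^{(a,b)}\|_\infty=O_p\{R_{ab}(\log n)\},\qquad \sup_{s,t}\|(\bar G-G)^{(a,b)}(s,t)\|_{P,2}\lesssim R_{ab}(1).$$
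*If (A5) also holds, then*
$$\|(\hat\mu-\mu)^{(a)}\|_\infty=O_p\big[n^{-1/2}+\{\log n/(nm)\}^{(r_\mu-a)/(2r_\mu+1)}\big].$$

*Proof.* At any point, only boundedly many basis functions of each block are nonzero. The bound for $\bar G$ thus follows from (4), Lemma 1(a) and Lemma 2.

A median errs by more than $MS_{pq}$ only if at least half of the group estimates do. By Chebyshev's inequality and independence, this has probability at most $(C/M)^{B_{pq}}$. Take $M_0=8C$ and fix $J_0$. Outside an event of probability $O(2^{-J_0})$, all medians with $p+q\ge J_0$ err by at most $M_0S_{pq}$. Their thresholded versions then err by at most $\min(|c_{\alpha\beta}|,3M_0S_{pq})$, and Lemma 2 applies.

The finitely many blocks with $p+q<J_0$ contribute $O_p(n^{-1/2})$. The blocks with $p\vee q>J_n$ contribute $O(2^{-(r-2\nu)J_n})=O(n^{-1/2})$. As $J_0$ is arbitrary, the bound for $\hat G$ follows.

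For $\hat\mu$, the same argument leads to $\sum_{p\le J_n}2^{ap}\min(2^{-r_\mu p},S_p)+O_p(n^{-1/2})$, which has the stated order. ∎

From now on write $\lambda=\lambda_k$ and $\phi=\phi_k$. Parts of the next lemma are standard; for the passage to the supremum norm, compare Li and Hsing (2010) and Holzmann and Wilk (2026).

**Lemma 3.** *Assume (A2) and (A4).*

*(a) If $y\in L^2$ and $(\lambda-A)y=g\in C^1$, then $\|y\|_{C^1}\lesssim\|g\|_{C^1}+\|y\|_2$. In particular $\|\phi\|_{C^1}\lesssim1$.*

*(b) Let $\Delta$ have a continuous symmetric kernel and $\|\Delta\|_{op}\le1/(4L)$. Let $(\lambda',\phi')$ be the $k$th eigenpair of $A'=A+\Delta$, with $\langle\phi',\phi\rangle\ge0$. Then*
$$\|\phi'-\phi\|_2\lesssim\|\Delta\phi\|_2,\qquad |\lambda'-\lambda-\langle\phi,\Delta\phi\rangle|\lesssim\|\Delta\phi\|_2^2 .$$
*If the kernel of $\Delta$ is bounded by one, then $\|\phi'-\phi\|_\infty\lesssim\|\Delta\phi\|_\infty$.*

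*Proof.* (a) As $r>2\nu$, the ball in (A2) is precompact in $C^{2\nu}([0,1]^2)$. We can therefore write $G=G_0+G_1$, with $G_0$ taken from a fixed finite set of polynomials and $\|G_1\|_{C^{2\nu}}$ as small as we wish. Split $A=A_0+A_1$ accordingly.

The operator $A_0$ is bounded from $L^2$ to $C^1$. By (1), the norm of $A_1$ on $C^1$ involves only derivatives of $G_1$ of total order at most $2\nu$. So we may assume that $A_1$ has norm at most $1/(2L)\le\lambda/2$ on both $L^2$ and $C^1$. Then $y=(\lambda-A_1)^{-1}(g+A_0y)$, and the Neumann series converges in $C^1$.

(b) By Weyl's inequality, the eigenvalues of $A'$ other than $\lambda'$ are at distance at least $1/(2L)$ from $\lambda$. Since $(A'-\lambda)\phi=\Delta\phi$, the first bound follows. The other two follow from the identities
$$\langle\phi,\Delta\phi\rangle-(\lambda'-\lambda)=\langle\phi-\phi',(A'-\lambda')(\phi-\phi')\rangle,$$
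$$\lambda'(\phi'-\phi)=A'(\phi'-\phi)+\Delta\phi-(\lambda'-\lambda)\phi .\qquad∎$$

**Proof of Theorem 1.** *Supremum norm.* By Proposition 1, the kernel of $\hat A-A$ tends to zero uniformly in probability. By (1) and Lemma 3(a),
$$\|(\hat A-A)\phi\|_\infty\lesssim\|(\hat G-G)^{(\nu,\nu-1)}\|_\infty=O_p(\rho_\infty).$$
Lemma 3(b) gives the first statement.

*Eigenvalues.* Put $\bar\Delta=\bar A-A$ and $\rho_1=R_{\nu,\nu-1}(1)$. Comparing exponents and using $r>2\nu$ shows that $\rho_1^2\lesssim\rho_\lambda$. By Proposition 1, $\|\bar\Delta\|_{op}=o_p(1)$. By (1), (2) and Minkowski's inequality, nonrandom functions $g_1,g_2$ with bounded $C^1$ norms satisfy
$$E\|\bar\Delta g_1\|_2^2\lesssim\rho_1^2,\qquad E\langle g_1,\bar\Delta g_2\rangle^2\lesssim\rho_\lambda^2 .\tag{8}$$
Lemma 3 now gives $|\bar\lambda_k-\lambda|=O_p(\rho_\lambda)$ and $\|\bar\phi_k-\phi\|_2=O_p(\rho_1)$.

*The $L^2$ norm.* Let $\nu=1$ and $D=4r^2+6r+1$, and put $h_1=N^{-(2r+1)/D}$ and $h_2=N^{-2r/D}$. Then
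$$h_1^{2r}=h_2^{2r+1},\qquad h_1^{2r+1}h_2=1/N,\tag{9}$$
$$x_{pq}=h_1^r(2^ph_1)^{1/2}(2^qh_2)^{1/2},\qquad y_{pq}=h_1^r(2^ph_1)^{1/4}(2^qh_2)^{-r/2}.$$
The choice of $J$ gives $2^J\le1/h_1$ and $2^{(2r+1)J}\le nm$. With $\mathbf c=(c_{\alpha\beta})_{\alpha\in\Lambda_p}$, define
$$\mathcal E_{pq}^2=\max_{\beta\in\Lambda_q}2^{-p}E|\check{\mathbf c}-\mathbf c|^2 .$$

We first show that $\mathcal E_{pq}^2\lesssim x_{pq}y_{pq}$ in a critical block. There $x_{pq}>y_{pq}$ forces $2^q>1/h_2$, and so $p\le5q/4$ by (9). Also $nm^2\le2^{(2r+3)p}\le4^pnm$, which gives $m\le4^p$ and then $2^p\le n$. Thus Lemma 1(b) applies to both $(p,q)$ and $(p,p)$.

Let $\mathbf C=(c_{\alpha\alpha'})_{\alpha,\alpha'\in\Lambda_p}$, which is positive semidefinite, and put $\mathbf E=\bar{\mathbf C}-\mathbf C$. Lemma 1(b), (4) and $2^{(2r+3)p}\ge N$ give, for nonrandom $\mathbf a$,
$$E|\mathbf E\mathbf a|^2\lesssim\kappa_p^2|\mathbf a|^2,\qquad \operatorname{tr}\mathbf C\lesssim2^{p-rp}\le2^p\kappa_p .$$

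Each unit eigenvector $\mathbf a$ retained by $\Pi$ satisfies $\theta<\mathbf a^T\mathbf C\mathbf a+|\mathbf E\mathbf a|$. Summing over these eigenvectors gives
$$\operatorname{rank}\Pi\le2\operatorname{tr}\mathbf C/\theta+4\|\mathbf E\|_F^2/\theta^2 .$$
Since $\theta\ge\kappa_p$, it follows that $E\operatorname{rank}\Pi\lesssim2^p\kappa_p/\theta$. The projection $\Pi$ is independent of $\bar{\mathbf c}$, so Lemma 1(b) yields
$$E|\Pi(\bar{\mathbf c}-\mathbf c)|^2\lesssim x_{pq}^2\,2^p\kappa_p/\theta=2^px_{pq}y_{pq}.$$

The Cauchy–Schwarz inequality gives $(\mathbf a^T\mathbf c)^2\le c_{\beta\beta}\,\mathbf a^T\mathbf C\mathbf a$ for all $\mathbf a$. Hence $\mathbf c=\mathbf C^{1/2}\mathbf b$ with $|\mathbf b|^2\le c_{\beta\beta}\lesssim2^{-rq}$. Splitting the spectrum of $\mathbf C$ at $\theta$, we obtain nonrandom vectors with
$$\mathbf c=\mathbf c_0+\mathbf C\mathbf a,\qquad|\mathbf c_0|^2\le\theta|\mathbf b|^2,\qquad|\mathbf a|^2\le|\mathbf b|^2/\theta .$$
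Since $\|(\mathbf I-\Pi)\bar{\mathbf C}\|_{op}\le\theta$, we have $|(\mathbf I-\Pi)\mathbf c|\le|\mathbf c_0|+\theta|\mathbf a|+|\mathbf E\mathbf a|$. Therefore
$$E|(\mathbf I-\Pi)\mathbf c|^2\lesssim2^{-rq}\theta=2^px_{pq}y_{pq},$$
which proves the claim.

We next show that
$$\sum_{p,q\le J}2^p\mathcal E_{pq}\lesssim\rho_2 .\tag{10}$$
In noncritical blocks, $\mathcal E_{pq}\lesssim v_pv_qn^{-1/2}$. One of the four terms in this product is $x_{pq}$. The other three contribute at most a multiple of $n^{-1/2}+(nm)^{-1/2}2^{3J/2}\lesssim\rho_2$ to the sum. The remaining contributions fall into three cases.

- Blocks with $2^q\le1/h_2$ are noncritical, and $\sum2^px_{pq}\lesssim h_1^{r-1}$ over them.
- Blocks with $2^{(2r+3)p}<N$ are noncritical. Because $3/(2r+3)\le(6r+2)/D$, they give
$$\sum2^px_{pq}\lesssim N^{-1/2+3/(4r+6)}h_1^{-1/2}\le N^{-1/2}h_1^{-3/2}h_2^{-1/2}=h_1^{r-1}.$$
- Every other block is critical or has $x_{pq}\le y_{pq}$. These blocks contribute at most a multiple of
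$$\sum2^p(x_{pq}y_{pq})^{1/2}\le h_1^{r-1}\sum_{2^ph_1\le1<2^qh_2}(2^ph_1)^{11/8}(2^qh_2)^{-(r-1)/4}\lesssim h_1^{r-1}.$$

Since $h_1^{r-1}\le\rho_2$, this proves (10).

By (5), (10) and bounded overlap,
$$\sup_tE\|(\check G-G)^{(1,0)}(\cdot,t)\|_2\lesssim\rho_2,\qquad E\|\check A-A\|_{op}\lesssim2^J\rho_2\to0 .$$
Identity (1) gives $\|(\check A-A)\phi\|_2=O_p(\rho_2)$. As $\rho_\lambda\lesssim\rho_2$, we get $\|(\check A-\bar\lambda_k)\phi\|_2=O_p(\rho_2)$. The minimizer $\check\phi_k$ obeys the same bound, and hence so does its component $g$ orthogonal to $\phi$. By (A4),
$$\|(\check A-\bar\lambda_k)g\|_2\ge\{1/L-o_p(1)\}\|g\|_2 .$$
Thus $\|g\|_2=O_p(\rho_2)$, which gives the last statement. ∎

If $\lceil\log n\rceil$ is added to $B_{pq}$, the exceptional event in Proposition 1 has probability $O(n^{-2})$ already for $J_0=0$. The uniform bound of Theorem 1 then holds almost surely, with $n^{-1/2}$ replaced by $(\log n/n)^{1/2}$.

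**Proof of Theorem 2.** Conditioning on the pilot sample and on $X_i$ gives $\|\tilde c_{i\alpha}-c_\alpha(X_i)\|_{P,2}\lesssim(2^p/m)^{1/2}$. By (4), $\|c_\alpha(Z)\|_{P,2}\lesssim2^{-rp/2}$. The mean cancels in $\hat Z_i$. So each coefficient that is used errs by $\lesssim(2^p/m)^{1/2}+n^{-1/2}2^{-rp/2}$ in $L^2$, and each omitted coefficient by $\lesssim2^{-rp/2}$. Summing over levels gives, for $a\le\nu$,
$$\sup_t\|(\hat Z_i-Z_i)^{(a)}(t)\|_{P,2}\lesssim n^{-1/2}+m^{-(r-2a)/(2r+2)} .$$
Integration by parts then yields
$$\hat\xi_{ik}-\xi_{ik}=\int(\hat Z_i-Z_i)^{(\nu-1)}d\pi_\phi+\langle\hat Z_i^{(\nu)},\hat\phi_k-\phi\rangle=O_p(\rho_\xi+\rho_\infty).$$

It remains to check that $\rho_\infty\lesssim\rho_\xi$. For the third term of $\rho_\infty$, this follows from $2(r-2\nu+1)>r-2\nu+2$. For the second term, $n^{-1}\le\rho_\xi^2$ and $m^{-1}\le\rho_\xi^{(2r+2)/(r-2\nu+2)}$ give, for any small $\varepsilon>0$,
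$$\frac{\log n}{nm}\lesssim\rho_\xi^{(4r+2)/r-\varepsilon}.\tag{11}$$
This suffices because $2(r-\nu)/r>1$.

For the second statement we first show that $\|\bar\zeta_k-\zeta_k\|_2=O_p(\rho_\lambda)$, where $\bar\zeta_k$ is the plug-in version of $\zeta_k$. Put $g_t=G^{(\nu,0)}(\cdot,t)$, define $\bar g_t$ likewise, and let $e=\bar\phi_k-\phi$. Then
$$\bar\zeta_k(t)-\zeta_k(t)=\langle\bar g_t-g_t,\phi\rangle+\langle\bar g_t-g_t,e\rangle+\langle g_t,e\rangle .$$
By integration by parts and Proposition 1, the first term is $O_p(\rho_\lambda)$ in $L^2(dt)$. The second is $O_p(\rho_1^2)$.

For the third, let $y_t\perp\phi$ solve $(\lambda-A)y_t=g_t-\langle g_t,\phi\rangle\phi$. By (A4) and Lemma 3(a), $\|y_t\|_{C^1}\lesssim1$. Since $(\lambda-A)\bar\phi_k=\bar\Delta\bar\phi_k+(\lambda-\bar\lambda_k)\bar\phi_k$,
$$\langle g_t,e\rangle=\langle y_t,\bar\Delta\phi\rangle+\langle\bar\Delta y_t,e\rangle+(\lambda-\bar\lambda_k)\langle y_t,\bar\phi_k\rangle-\tfrac12\langle g_t,\phi\rangle\|e\|_2^2 .$$
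By (8), each term is $O_p(\rho_\lambda)$ in $L^2(dt)$.

As $r_\mu>r/2$, Proposition 1 gives $\|\hat\mu-\mu\|_\infty=O_p(\sqrt m\rho_\lambda)$. Together with the bound for $\bar G$ and the fourth moments of $Y_{ij}$, this gives $|\hat\sigma^2-\sigma^2|=O_p(\sqrt m\rho_\lambda)$. All these estimators are independent of subject $i$. Dropping subscripts,
$$|\bar{\boldsymbol\zeta}-\boldsymbol\zeta|+|\hat{\boldsymbol\mu}-\boldsymbol\mu|+\|\bar{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{op}=O_p(m\rho_\lambda).$$

Let $\mathbf a=\boldsymbol\Sigma^{-1}\boldsymbol\zeta$ and $\bar{\mathbf a}=\bar{\boldsymbol\Sigma}^{-1}\bar{\boldsymbol\zeta}$. Since $\boldsymbol\Sigma\ge\mathbf I/L$ and $\mathbf a^T\boldsymbol\Sigma\mathbf a\le\lambda$, we have $|\mathbf a|\lesssim1$. Also $\bar{\boldsymbol\Sigma}\ge\boldsymbol\Sigma/2$ with probability tending to one. The identity
$$\bar{\mathbf a}-\mathbf a=\bar{\boldsymbol\Sigma}^{-1}\{\bar{\boldsymbol\zeta}-\boldsymbol\zeta-(\bar{\boldsymbol\Sigma}-\boldsymbol\Sigma)\mathbf a\}$$
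therefore gives $|\boldsymbol\Sigma^{1/2}(\bar{\mathbf a}-\mathbf a)|=O_p(m\rho_\lambda)$. This quantity is the standard deviation of $(\bar{\mathbf a}-\mathbf a)^T(\mathbf Y_i-\boldsymbol\mu)$, given the times and the other subjects. The remaining term of $\bar\xi_{ik}-\tilde\xi_{ik}$ is $\bar{\mathbf a}^T(\boldsymbol\mu-\hat{\boldsymbol\mu})$, which is also $O_p(m\rho_\lambda)$. ∎

**Proof of Theorem 3.** Since $(r_\mu-\nu)/(2r_\mu+1)>1/4$, Proposition 1 and (11) give $\|\hat\mu^{(\nu)}-\mu^{(\nu)}\|_\infty=O_p(\rho_\xi)$. Moreover
$$\hat\xi_{ik}\hat\phi_k-\xi_{ik}\phi_k=(\hat\xi_{ik}-\xi_{ik})\hat\phi_k+\xi_{ik}(\hat\phi_k-\phi_k).$$
Theorems 1 and 2 and the bound $\rho_\infty\lesssim\rho_\xi$ complete the proof. ∎

**Proof of Theorem 4.** We use the following standard fact (Tsybakov (2009), Theorems 2.2 and 2.5). Suppose that $H\ge2$ models have targets at mutual distance at least $2\delta$. Suppose also that their mutual Kullback–Leibler (KL) divergences are at most a small absolute constant times $\log H$. Then every estimator errs by at least $\delta$, with probability bounded away from zero, under one of the models. It suffices to treat each term of each rate separately.

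*Setting.* Take $f=1$ and standard normal errors. All variables denoted by $\eta$ are independent standard normal, and $c$ is a small constant. Let $g(t)=t^\nu/\nu!$.

Choose smooth orthonormal functions $e_1,\dots,e_{K+1}$ with integral zero and support in $(1/2,3/4)$, and choose $g_*$ with $g_*^{(\nu)}=2^{-K}e_{K+1}$. To each process below, add a fixed independent Gaussian process whose $\nu$th derivative has the eigenpairs $(2^{k-l},e_l)$, for $l\le K$, $l\ne k$. The rest of the derivative will be orthogonal to these $e_l$. It will have top eigenvalue in $[3/4,5/4]$ and all other eigenvalues at most $2^{-K}$. So its top eigenpair is $(\lambda_k,\phi_k)$ and (A4) holds. The addition cannot increase KL divergences, and we omit it from the notation. In all models $\int\phi_k\ge1/2$, so the sign of $\phi_k$ plays no role in separating them.

Let $u$ be smooth on $[0,\infty)$ and vanish on $[1,\infty)$, with $u^{(\nu-1)}(0)=-1$. Put $u_h(t)=u(t/h)$ and $\tilde u_h(t)=(-1)^\nu u_h(1-t)$. Let $z\ne0$ be smooth with support in $(0,1)$. Let $z_{h,l}$, $l\le H\asymp1/h$, be translates of $z(t/h)$ with disjoint supports in $[1/4,1/2]$. Then
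$$\int u_h^{(\nu)}=\int\tilde u_h^{(\nu)}=h^{1-\nu},\qquad\int z_{h,l}^{(\nu)}=0 .$$
By the Varshamov–Gilbert bound, there is a set $\Omega\subset\{-1,1\}^H$ with $\log|\Omega|\gtrsim H$ and mutual Hamming distances at least $H/8$.

A product of two such bumps has bounded $\mathcal H^r$ norm if its height is at most the $r$th power of the smaller width. The same holds for sums of such products with disjoint supports. This verifies (A2), and hence (A3), in each case below.

*Two calculations.* First, let $X=\eta_0g+\eta_1W$, $w=W^{(\nu)}$ and $\bar w=\int w$, with $\|w\|_2^2\le1/2$. Solving the eigenvalue problem on the span of $1$ and $w$ gives
$$\lambda=1+\frac{\bar w^2}{\lambda-\|w\|_2^2},\qquad\phi\propto1+\frac{\bar w\,w}{\lambda-\|w\|_2^2},\qquad|\langle w,\phi\rangle|\asymp|\bar w| .\tag{12}$$
The eigenvalue and the normalizing constant depend only on $|\bar w|$ and $\|w\|_2$.

Second, take two centered models whose covariances $G,G'$ agree on the diagonal. Given the times, let $\mathbf D=\boldsymbol\Sigma-\boldsymbol\Sigma'$. The symmetrized divergence for one subject is $\frac12\operatorname{tr}(\boldsymbol\Sigma^{-1}\mathbf D\boldsymbol\Sigma'^{-1}\mathbf D)\le\frac12\|\mathbf D\|_F^2$. Hence
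$$\mathrm{KL}\le nm^2\|G-G'\|_2^2 .\tag{13}$$

*The terms $n^{-1/2}$.* Let $\delta=cn^{-1/2}$. In each of the following pairs, the divergence is $\lesssim n\delta^2$ even if the curves are fully observed.

- The models $X=(1\pm\delta)\eta_0g$ have eigenvalues that differ by $4\delta$.
- The models $X=\eta_0g+\eta_1(g_*\pm\delta g)$ have eigenfunctions at distance of order $\delta$ in both norms, by (12).
- In the models $X=\eta_0g+(\eta_1\pm\delta)g_*$, we have $\langle X^{(\nu)}_{i,K},e_{K+1}\rangle=\pm2^{-K}\delta$.
- In the models $X=(\eta_0\pm\delta)g$, let $x_i$ be the coefficient of $g$ in $X_i$. Then $|\xi_{ik}|=|x_i\mp\delta|$. These two values differ by $2\delta$ on the event $|x_i|\ge\delta$, whose probability tends to one.

The two-point testing argument gives the term $n^{-1/2}$ in each of the first five rows.

*The terms involving $nm$.* Let $X=\eta_0(g+W)$, so that $\lambda=\|1+W^{(\nu)}\|_2^2$ and $\phi\propto1+W^{(\nu)}$. Revealing $\eta_0$ shows that two choices $W,W'$ have $\mathrm{KL}\le nm\|W-W'\|_2^2$.

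- Take $W=h^rz_{h,l}$, $l\le H$, with $h^{2r+1}=c\log n/(nm)$. Then $\mathrm{KL}\lesssim c\log H$, and the eigenfunctions are at uniform distance of order $h^{r-\nu}$.
- Take $W=\pm h^ru_h$ with $h^{2r+1}=c/(nm)$. Then $\mathrm{KL}\lesssim c$, and the eigenvalues differ by $4h^{r-\nu+1}$.
- For $\nu=1$ and the same $h$, take $W=h^r\sum_l\omega_lz_{h,l}$, $\omega\in\Omega$. Then $\mathrm{KL}\lesssim cH$, and the eigenfunctions are at $L^2$ distance of order $h^{r-1}$.

*The terms involving $nm^2$.* For the supremum norm, let $h^{2r+2}=c\log n/(nm^2)$ and consider, for $l\le H$,
$$X=\eta_0g+h^{r/2}\Big\{\eta_1(u_h+z_{h,l})+\sum_{l'\ne l}\eta'_{l'}z_{h,l'}\Big\}.$$
The covariance depends on $l$ only through $h^r(u_h\otimes z_{h,l}+z_{h,l}\otimes u_h)$, which vanishes on the diagonal. By (13), $\mathrm{KL}\lesssim c\log H$.

The $\nu$th derivatives of the terms with $l'\ne l$ are orthogonal to the rest of $X^{(\nu)}$. So (12) applies with $\bar w=h^{r/2-\nu+1}$. The eigenfunctions are at uniform distance of order $\bar w\,h^{r/2-\nu}=h^{r-2\nu+1}$. The kernels $G^{(\nu,\nu)}$ are at uniform distance of order $h^{r-2\nu}$, which also proves the last row.

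For the eigenvalues, let $h^{2r+2}=c/(nm^2)$ and $X=\eta_0g+\eta_1h^{r/2}(u_h\pm\tilde u_h)$. By (13), $\mathrm{KL}\lesssim c$. The values of $\bar w$ are $2h^{r/2-\nu+1}$ and $0$. By (12), the eigenvalues differ by an amount of order $h^{r-2\nu+2}$.

For the $L^2$ norm, let $\nu=1$ and define $h_1,h_2$ by (9), with $N/c$ in place of $N$. Take $X=\eta_0g+\eta_1W_\omega$, where
$$W_\omega=h_2^{r/2}u_{h_2}+h_2^{(r+1)/2}\sum_l\omega_lz_{h_1,l},\qquad\omega\in\Omega .$$
The cross products in $W_\omega\otimes W_\omega$ have height of order $h_2^{r+1/2}=h_1^r$, and the interior products are smaller. So (A2) holds. Also $\|W_\omega'\|_\infty\to0$.

The function $W_\omega^2$ does not depend on $\omega$, and $\|W_\omega\|_2^2\lesssim h_2^{r+1}$. By (13) and (9),
$$\mathrm{KL}\lesssim Nh_2^{2r+2}=c/h_1\lesssim c\log|\Omega| .$$
By (12), with $\bar w=h_2^{r/2}$, the eigenfunctions are at $L^2$ distance of order $h_2^{r+1/2}/h_1=h_1^{r-1}$. This is the third term of $\rho_2$.

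*The term involving $m$ alone.* Let $h^{r+1}=c/m$ and take the single known model $X=\eta_0g+\eta_1h^{r/2}u_h$. Given the data and all other normal coefficients, the coefficient $\eta_1$ of subject $i$ is normal with variance
$$\Big\{1+h^r\sum_ju_h(T_{ij})^2\Big\}^{-1}.$$
By Markov's inequality, this variance is bounded below with probability at least $1/2$. By (12), the coefficient of $\eta_1$ in $\xi_{ik}$ is of order $h^{r/2-\nu+1}$.

The bound on the normal density then shows that no predictor comes within a small multiple of $h^{r/2-\nu+1}$ of $\pm\xi_{ik}$ with probability near one. Since $\xi_{ik}=\langle X^{(\nu)}_{i,K},\phi_k\rangle$ in this model, the same lower bound holds for $X^{(\nu)}_{i,K}$. ∎
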